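\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\post}{\mu^y}

\title{An elementary identification of maximum a posteriori estimators\\
in Bayesian inverse problems with $B^s_1$-Besov priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian inverse problems in which the unknown function carries a
$B^s_1$-Besov prior. Agapiou, Burger, Dashti and Helin proved that, for a locally
Lipschitz forward map, the strong and the weak maximum a posteriori (MAP) estimates
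are exactly the minimizers of a Tikhonov functional with $B^s_1$ penalty.

We give a short, self-contained proof of this theorem, which needs only continuity of
the forward map. Moving a Lipschitz approximation of the penalty from the prior into the
likelihood bounds the posterior mass of all balls of a given radius at once, and the
bound is asymptotically attained at every minimizer. It is derived from one fact on the
real line: among intervals of equal length, the centred one has the largest mass under
an even unimodal density.
\end{abstract}

\section{Introduction}

Suppose that a function $u$, belonging to a separable Banach space $X$, is to be
inferred from the data
\[
y=\G(u)+\xi\in\R^J,\qquad \xi\sim N(0,\Sigma),
\]
where the map $\G$ and the positive definite matrix $\Sigma$ are given. If $u$ has prior
distribution $\lambda$, Bayes' rule produces the posterior
\begin{equation}\label{eq:post}
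\post(du)=\frac1Z\,\e^{-\Phi(u)}\lambda(du),\qquad Z=\int_X\e^{-\Phi}\,d\lambda,
\end{equation}
with potential $\Phi(u)=\frac12|\Sigma^{-1/2}(y-\G(u))|^2$. A \emph{maximum a
posteriori} (MAP) estimate is a point around which small balls have asymptotically the
largest posterior mass. It is called \emph{strong} if the comparison is uniform over all
competing centres \cite{DLSV}, and \emph{weak} if the competitors are taken one at a
time \cite{HB}.

For the $B^s_1$-Besov prior of \cite{LSS}, Agapiou, Burger, Dashti and Helin
\cite[theorems 4.3 and 4.5]{ABDH} showed that both notions describe the minimizers of
\begin{equation}\label{eq:I}
I(u)=\Phi(u)+\|u\|_{B^s_1},
\end{equation}
provided that $\G$ is locally Lipschitz. Our purpose is to give a simpler proof of their
result.

\subsection{Earlier approaches to MAP estimators}

The proof in \cite{ABDH} has two parts. In the first, the density of the shifted prior is
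computed by Kakutani's theory, and a case analysis shows that it is continuous for shifts
in $B^r_1$, $r>s$. This settles the weak estimates. The second part adapts the Gaussian
argument of \cite{DLSV}. A ball of maximal mass is found for every radius, and a weak*
limit of the centres is extracted. With the help of four lemmas on the prior, it is then
shown that the limit lies in $B^s_1$, that the convergence holds in norm, and that the
limit is both a strong mode and a minimizer of $I$.

Small ball asymptotics at a \emph{fixed} centre were later obtained for a large class of
product measures, including the present one, in \cite[theorem 4.10]{AKLS}. They identify
the weak modes when all shifts are allowed, but a weak mode need not be strong \cite{LS}.
For strong modes, the argument with extracted centres was completed and extended in
\cite{KW,Kre,Lam}, in each case for Gaussian priors. The most economical version is
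Lambley's \cite{Lam}, which allows continuous potentials. It rests on a bound for shifted
balls whose proof uses the Cameron--Martin inner product; the difficulty of transferring
that bound to Besov-type priors is noted in \cite[remark 2.14]{ADH}. For the
$B^s_1$-Besov prior we know of no earlier proof of the statement on strong modes other
than the one in \cite{ABDH}.

\subsection{Review of the main results}

Write the norm of $X$ as $\sum_\ell w_\ell|u_\ell|$ and the penalty in \eqref{eq:I} as
$W(u)=\sum_\ell\alpha_\ell|u_\ell|$, where the $u_\ell$ are wavelet coefficients.
Capping the weights gives the continuous functions
\[
W_k(u)=\sum_\ell\min(\alpha_\ell,kw_\ell)\,|u_\ell|,
\]
which increase to $W$. Let $m_k=\inf(\Phi+W_k)$. For every ball $B_\eps(z)$ we shall
have
\begin{equation}\label{eq:idea}
\int_{B_\eps(z)}\e^{-\Phi}\,d\lambda
\;\le\;\e^{-m_k}\int_{B_\eps(z)}\e^{W_k}\,d\lambda
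\;\le\;\e^{-m_k}\int_{B_\eps(0)}\e^{W_k}\,d\lambda
\;\le\;\e^{k\eps-m_k}\,\lambda(B_\eps(0)).
\end{equation}
The middle step holds because $\e^{W_k}\lambda$ is still a product of even unimodal
factors. The right-hand side does not involve $z$, and $m_k\uparrow\min I$. Since a ball
around a minimizer achieves the factor $\e^{-\min I}$ in the limit, every minimizer is a
strong mode. Maximizing centres never have to be chosen or followed to a limit.

The resulting theorem \ref{thm:main} contains both identification theorems of
\cite{ABDH} and holds for every continuous potential that is bounded below. Its proof
uses basic measure theory only. In particular it needs neither Kakutani's theorem nor the
theory of log-concave measures. The convergence of maximizing centres becomes a
consequence of the theorem, and for Lipschitz potentials \eqref{eq:idea} also yields a
rate.

Several ingredients have precedents. Splitting off part of the exponent of the prior and
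applying Anderson's inequality \cite{And} to the rest is a device from
\cite[lemma 3.6]{DLSV}. It is used with three different splittings in
\cite[lemmas 6.2--6.4]{ABDH}. The function $W_k$ is the familiar Lipschitz envelope, or
$K$-functional, of $W$. Our contribution is to choose this one splitting and to minimize
the part split off \emph{together with} $\Phi$. Averaging a continuous shift density over
small balls comes from \cite[lemma 2]{HB}, and finite wavelet sums are used to test weak
modes in the proof of \cite[theorem 4.3]{ABDH}. Reductions of small ball estimates to
one-dimensional integrals also occur in \cite{AKLS}.

\subsection{Notation}

The norm of $X$ is $\|\cdot\|$, and $B_\eps(z)=\{u\in X:\|u-z\|<\eps\}$. Measures are
defined on the Borel sets. We put $a_+=\max(a,0)$ and $\e^{-\infty}=0$.

\subsection{Organization of the paper}

Section \ref{sec:modes} recalls the two notions of mode. Section \ref{sec:besov} defines
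the prior and states the two lemmas about it that we need. The identification theorem is
in subsection \ref{ssec:ident}, and subsection \ref{ssec:compl} contains complements on
which it does not depend. The proofs are collected in section \ref{sec:proofs}.

\section{Modes of measures on Banach spaces}\label{sec:modes}

Let $\mu$ be a probability measure on $X$. We take the definitions of \cite{DLSV} and
\cite{HB} in the form used in \cite{ABDH}.

\begin{definition}\label{def:strong}
Put $M^\eps=\sup_{z\in X}\mu(B_\eps(z))$. A \emph{strong mode} of $\mu$ is a point
$\hat u\in X$ for which $\mu(B_\eps(\hat u))/M^\eps\to1$ as $\eps\to0$.
\end{definition}

\begin{definition}\label{def:weak}
Given a dense subspace $E\subset X$, an \emph{$E$-weak mode} of $\mu$ is a point
$\hat u\in X$ such that $\mu(B_\eps(\hat u))>0$ for all $\eps>0$ and such that, for each
$h\in E$, the limit
\begin{equation}\label{eq:weak}
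\lim_{\eps\to0}\frac{\mu(B_\eps(\hat u-h))}{\mu(B_\eps(\hat u))}
\end{equation}
exists and is at most $1$.
\end{definition}

For $\mu=\post$ these points are the strong and the $E$-weak MAP estimates. From now on
$M^\eps$ refers to $\post$.

\section{Besov priors with $p=1$}\label{sec:besov}

\subsection{Definition and basic properties}

Fix $s\in\R$, $t<s-d$ and a sufficiently regular orthonormal wavelet basis
$\{\psi_\ell\}_{\ell\ge1}$ of $L^2(\T^d)$. We identify $u=\sum_\ell u_\ell\psi_\ell$
with its sequence of coefficients, and we set
\[
\alpha_\ell=\ell^{\frac sd-\frac12},\qquad w_\ell=\ell^{\frac td-\frac12},\qquad
\|u\|=\sum_{\ell=1}^\infty w_\ell|u_\ell|,\qquad
W(u)=\sum_{\ell=1}^\infty\alpha_\ell|u_\ell|.
\]
The spaces $X=B^t_1(\T^d)$ and $B^s_1=B^s_1(\T^d)$ are defined by the norms $\|\cdot\|$
and $W$ respectively, and $W=\infty$ on $X\setminus B^s_1$. The ratios
$\alpha_\ell/w_\ell$ increase, are at least $\ell$, and have summable reciprocals. We
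write $P_nu=\sum_{\ell\le n}u_\ell\psi_\ell$, so that $P_nu\to u$ for every $u\in X$.

\begin{definition}[\cite{LSS}]
The \emph{$B^s_1$-Besov prior} $\lambda$ is the law under which the coefficients $u_\ell$
are independent, with densities $\frac{\alpha_\ell}{2}\e^{-\alpha_\ell|x|}$.
\end{definition}

As $\int\|u\|\,d\lambda=\sum_\ell w_\ell/\alpha_\ell<\infty$, this is a measure on $X$.
Every ball $B_\eps(z)$ has positive mass, since the events $\|P_n(u-z)\|<\eps/2$ and
$\|(u-z)-P_n(u-z)\|<\eps/2$ are independent and have positive probability for large $n$.

For real $k\ge1$ let $W_k(u)=\sum_\ell\min(\alpha_\ell,kw_\ell)|u_\ell|$. Comparing the
weights, we see that
\begin{equation}\label{eq:Wk}
\|u\|\le W_k(u)\le k\|u\|,\qquad
\|u-P_nu\|\le\frac{W_k(u)}{\min(k,n)}.
\end{equation}
Thus $W_k$ is a continuous norm on $X$. By monotone convergence, $W_k\uparrow W$
pointwise as $k\to\infty$.

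\subsection{Shifts and small ball probabilities}

The first lemma is a change of variables. It takes the place of
\cite[lemmas 3.5 and 3.6]{ABDH}.

\begin{lemma}\label{lem:shift}
Let $h\in B^s_1$. The function
$D_h(u)=\sum_\ell\alpha_\ell\big(|u_\ell+h_\ell|-|u_\ell|\big)$ is continuous on $X$ and
satisfies $|D_h|\le W(h)$. For every bounded Borel function $f$,
\begin{equation}\label{eq:shift}
\int_Xf(u)\,\lambda(du)=\int_Xf(u+h)\,\e^{-D_h(u)}\,\lambda(du).
\end{equation}
\end{lemma}

The second is an inequality of Anderson type for the measure $\e^{W_k}\lambda$.

\begin{lemma}\label{lem:centre}
For all $z\in X$, $\eps>0$ and $k\ge1$,
\[
\int_{B_\eps(z)}\e^{W_k}\,d\lambda\le\int_{B_\eps(0)}\e^{W_k}\,d\lambda
\le\e^{k\eps}\,\lambda(B_\eps(0)).
\]
\end{lemma}

\section{Main results}\label{sec:main}

\subsection{Identification of MAP estimates}\label{ssec:ident}

Let $\Phi:X\to[0,\infty)$ be any continuous function, and define $\post$ by
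\eqref{eq:post}. This covers the inverse problem of the introduction whenever $\G$ is
continuous. Adding a constant to $\Phi$ does not change $\post$, so it also covers all
continuous potentials that are bounded below. Put
\[
I=\Phi+W,\qquad I_k=\Phi+W_k,\qquad m=\inf_XI,\qquad m_k=\inf_XI_k.
\]
The functions $I_k$ are continuous and increase to $I$, and $0\le m_k\le m\le\Phi(0)$.

We begin with a version of the standard compactness argument for the existence of a
minimizer (compare \cite[lemma 4.1]{ABDH}).

\begin{lemma}\label{lem:min}
If $k_j\to\infty$ and $\limsup_jI_{k_j}(u^j)\le c<\infty$, then a subsequence of $(u^j)$
converges in $X$ to a point $\bar u$ with $I(\bar u)\le c$. In particular, $I$ has a
minimizer and $m_k\uparrow m$.
\end{lemma}

The two lemmas on the prior translate into the following statements on the posterior.
The last one says that $I$ is its Onsager--Machlup functional.

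\begin{proposition}\label{prop:balls}
Let $z\in X$. For $h\in B^s_1$, $\eps>0$ and $k\ge1$ we have
\begin{align}
\lim_{\eps\to0}\frac{Z\post(B_\eps(z+h))}{\lambda(B_\eps(z))}
&=\e^{-\Phi(z+h)-D_h(z)},\label{eq:local}\\
\frac{Z\post(B_\eps(z))}{\lambda(B_\eps(0))}
&\le\exp\Big(k\eps-\inf_{B_\eps(z)}I_k\Big)\le\e^{k\eps-m_k},\label{eq:uniform}\\
\lim_{\eps\to0}\frac{Z\post(B_\eps(z))}{\lambda(B_\eps(0))}&=\e^{-I(z)}.\label{eq:OM}
\end{align}
\end{proposition}

\begin{theorem}\label{thm:main}
Let $E$ be any subspace of $X$ that contains all the $\psi_\ell$. For $\hat u\in X$ the
following are equivalent:
\begin{itemize}
\item[a)] $\hat u$ minimizes $I$;
\item[b)] $\hat u$ is a strong MAP estimate for $\post$;
\item[c)] $\hat u$ is an $E$-weak MAP estimate for $\post$.
\end{itemize}
Such points exist, and all of them belong to $B^s_1$.
\end{theorem}

Theorems 4.3 and 4.5 of \cite{ABDH} are the case in which $\G$ is locally Lipschitz and
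$E=B^r_1(\T^d)$ with $r>s$.

\subsection{Maximizing centres and general convex sets}\label{ssec:compl}

Parts i) and ii) of the next result recover \cite[proposition 4.4]{ABDH} for balls. As in
\cite{KW}, the centres in ii) need only be asymptotically maximizing. Part iii) quantifies
the limit in definition \ref{def:strong}.

\begin{proposition}\label{prop:centres}\
\begin{itemize}
\item[i)] The supremum $M^\eps$ is attained for each $\eps>0$.
\item[ii)] If $\eps_j\to0$ and $\post(B_{\eps_j}(z^j))/M^{\eps_j}\to1$, then a
subsequence of $(z^j)$ converges in $X$ to a minimizer of $I$.
\item[iii)] If $\Phi$ is Lipschitz with constant $L\ge1$ on $\{\|u\|\le m+1\}$, then
every minimizer $\hat u$ of $I$ satisfies $\post(B_\eps(\hat u))\ge\e^{-2L\eps}M^\eps$
for $0<\eps\le1$.
\end{itemize}
\end{proposition}

Modes are defined by balls, but \cite{ABDH} also works with the dilates of a general
bounded, convex, symmetric Borel set $A$. After rescaling we may take $A\subset B_1(0)$.
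For the ratios to be defined we assume that $\lambda(\eps A)>0$ for all $\eps>0$.

\begin{proposition}\label{prop:shapes}
Replace $B_\eps(z)$ by $z+\eps A$ throughout, including definitions \ref{def:strong} and
\ref{def:weak}. Then lemma \ref{lem:centre}, proposition \ref{prop:balls}, theorem
\ref{thm:main} and parts ii) and iii) of proposition \ref{prop:centres} remain true, with
\eqref{eq:local} asserted for those $z$ at which the denominators are positive.
\end{proposition}

Attainment of the supremum for a general $A$ is an intermediate step in \cite{ABDH}. Our
argument does not use it, and we claim it only for balls.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in section \ref{sec:besov}}

\begin{proof}[Proof of lemma \ref{lem:shift}]
The $\ell$-th term of $D_h$ is continuous in $u$ and is at most $\alpha_\ell|h_\ell|$ in
absolute value. Hence the partial sums $D_{P_nh}$ are bounded by $W(h)$ and converge
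uniformly, and $D_h$ is continuous.

With $P_nh$ in place of $h$, formula \eqref{eq:shift} is a translation of the first $n$
variables of integration. For bounded continuous $f$ we let $n\to\infty$ by dominated
convergence. Such functions determine a finite Borel measure, so \eqref{eq:shift} holds
for all bounded Borel $f$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:centre}]
Write $\nu=\e^{W_k}\lambda$ and let $0<r<\eps$. Fix $\ell$, and compute $\nu(B_r(z))$ by
integrating first in $u_\ell$, with the other coefficients frozen. The domain of
integration is an interval, possibly empty, which is centred at $z_\ell$ and whose length
does not depend on $z_\ell$. Up to a factor that depends only on the frozen coefficients,
the integrand is
\[
g_\ell(u_\ell)=\exp\big(-(\alpha_\ell-kw_\ell)_+\,|u_\ell|\big).
\]
For $a\ge0$ the function $x\mapsto\int_{x-a}^{x+a}g_\ell$ is largest at $x=0$, because it
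is even and has derivative $g_\ell(x+a)-g_\ell(x-a)\le0$ for $x\ge0$. Hence replacing
$z_\ell$ by $0$ does not decrease $\nu(B_r(z))$.

Do this for $\ell=1,\dots,n$, with $n$ so large that $\|z-P_nz\|<\eps-r$. Then
\[
\nu(B_r(z))\le\nu(B_r(z-P_nz))\le\nu(B_\eps(0)).
\]
Letting $r\uparrow\eps$ proves the first inequality. The second follows from
$W_k(u)\le k\|u\|$.
\end{proof}

\subsection{Proofs of results in subsection \ref{ssec:ident}}

\begin{proof}[Proof of lemma \ref{lem:min}]
Since $\Phi\ge0$, the numbers $W_{k_j}(u^j)$ are bounded by some $C$. By \eqref{eq:Wk},
\[
\|u^j\|\le C,\qquad\|u^j-P_nu^j\|\le C/\min(k_j,n).
\]
The first bound lets us pass to a diagonal subsequence along which every coefficient
converges. The second then gives $\limsup_{i,j\to\infty}\|u^i-u^j\|\le2C/n$ for every
$n$, so the subsequence has a limit $\bar u$ in $X$. For fixed $k$,
\[
I_k(\bar u)=\lim_jI_k(u^j)\le\limsup_jI_{k_j}(u^j)\le c,
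\]
and $k\to\infty$ yields $I(\bar u)\le c$.

Now take $k_j=j$ and $c=\lim_km_k$, and choose $u^j$ with $I_j(u^j)\le m_j+1/j$. We
obtain $m\le I(\bar u)\le\lim_km_k\le m$, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:balls}]
By lemma \ref{lem:shift},
\begin{equation}\label{eq:average}
Z\post(B_\eps(z+h))=\int_{B_\eps(z)}\e^{-\Phi(u+h)-D_h(u)}\,\lambda(du).
\end{equation}
The integrand is continuous at $z$, which gives \eqref{eq:local}. Next,
\[
Z\post(B_\eps(z))=\int_{B_\eps(z)}\e^{-I_k}\,\e^{W_k}\,d\lambda,
\]
so \eqref{eq:uniform} follows from lemma \ref{lem:centre}. If $z\in B^s_1$, then
\eqref{eq:OM} is \eqref{eq:local} with centre $0$ and shift $z$, since $D_z(0)=W(z)$. If
$z\notin B^s_1$, then \eqref{eq:uniform} and the continuity of $I_k$ bound the upper limit
in \eqref{eq:OM} by $\e^{-I_k(z)}$, which tends to $0$ as $k\to\infty$.
\end{proof}

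\begin{proof}[Proof of theorem \ref{thm:main}]
Minimizers exist by lemma \ref{lem:min}. They lie in $B^s_1$ because $m<\infty$.

a) $\Rightarrow$ b). Take the supremum over $z$ in \eqref{eq:uniform}, and use
\eqref{eq:OM} at $\hat u$. For every $k$ this gives
\[
\limsup_{\eps\to0}\frac{M^\eps}{\post(B_\eps(\hat u))}\le\e^{m-m_k}.
\]
The ratio is at least $1$ and $m_k\uparrow m$, so the ratio tends to $1$.

b) $\Rightarrow$ a). For any $v\in X$ we have
$\post(B_\eps(v))\le M^\eps=(1+o(1))\post(B_\eps(\hat u))$. By \eqref{eq:OM} it follows
that $\e^{-I(v)}\le\e^{-I(\hat u)}$.

a) $\Rightarrow$ c). By \eqref{eq:average} with $z=0$ and $h=\hat u$, we have
$\post(B_\eps(\hat u))>0$. By \eqref{eq:OM}, the limit \eqref{eq:weak} exists for every
$h\in X$ and equals $\e^{I(\hat u)-I(\hat u-h)}\le1$.

c) $\Rightarrow$ a). Let $v\in X$ and $h=P_n(v-\hat u)$, so that $-h\in E$. Applying
\eqref{eq:local} at $\hat u$ with the shifts $h$ and $0$, we get
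\[
1\ge\lim_{\eps\to0}\frac{\post(B_\eps(\hat u+h))}{\post(B_\eps(\hat u))}
=\e^{\Phi(\hat u)-\Phi(\hat u+h)-D_h(\hat u)}.
\]
As $D_h(\hat u)=W(P_nv)-W(P_n\hat u)$, this reads
\[
\Phi(\hat u)+W(P_n\hat u)\le\Phi\big(\hat u+P_n(v-\hat u)\big)+W(P_nv).
\]
Letting $n\to\infty$ gives $I(\hat u)\le I(v)$.
\end{proof}

\subsection{Proofs of results in subsection \ref{ssec:compl}}

\begin{proof}[Proof of proposition \ref{prop:centres}]
i) Choose $z^j$ with $\post(B_\eps(z^j))\to M^\eps>0$. The sequence is bounded, since
$\post(B_\eps(z))\to0$ as $\|z\|\to\infty$. Pass to a subsequence that converges
coefficientwise to some $z$. Fatou's lemma for sums gives
$\|u-z\|\le\liminf_j\|u-z^j\|$ for all $u\in X$. Hence $z\in X$, and any point that lies
in infinitely many of the balls $B_\eps(z^j)$ satisfies $\|u-z\|\le\eps$. Therefore
$M^\eps\le\post(\{u:\|u-z\|\le\eps\})$. The sphere $\{u:\|u-z\|=\eps\}$ meets each line
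parallel to $\psi_1$ in at most two points, so it is a null set by Fubini's theorem. Thus
$\post(B_\eps(z))=M^\eps$.

ii) By theorem \ref{thm:main} and \eqref{eq:OM},
$Z\post(B_{\eps_j}(z^j))/\lambda(B_{\eps_j}(0))\to\e^{-m}$. We may assume $\eps_j\le1$.
Then \eqref{eq:uniform} with $k_j=\eps_j^{-1/2}$ provides points
$u^j\in B_{\eps_j}(z^j)$ with $I_{k_j}(u^j)\le m+o(1)$. By lemma \ref{lem:min}, a
subsequence of $(u^j)$ converges to a minimizer, and $\|u^j-z^j\|\to0$.

iii) Let $n$ be the last index with $\alpha_n\le Lw_n$, so that
$W_L(u)=W(P_nu)+L\|u-P_nu\|$. If $\|u\|\le m$, the Lipschitz bound gives
$I_L(u)\ge I(P_nu)\ge m$. Otherwise $I_L(u)\ge\|u\|>m$. Hence $m_L=m$, and
\eqref{eq:uniform} gives
\[
ZM^\eps\le\e^{L\eps-m}\lambda(B_\eps(0)).
\]
On the other hand, $\|\hat u\|\le W(\hat u)\le m$ and $D_{\hat u}\le W(\hat u)$. So
\eqref{eq:average} with $z=0$ and $h=\hat u$ shows that, for $\eps\le1$,
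\[
Z\post(B_\eps(\hat u))\ge\e^{-L\eps-m}\lambda(B_\eps(0)).
\]
Dividing the two estimates finishes the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:shapes}]
Among the proofs in question, only that of the first inequality in lemma
\ref{lem:centre} used the shape of the ball. We must therefore show that
$\nu(z+\eps A)\le\nu(\eps A)$, where $\nu=\e^{W_k}\lambda$. Here, and nowhere else, we use
the Pr\'ekopa--Leindler inequality \cite{Pre}, in the following form: if
$g:\R^n\to(0,\infty)$ is log-concave and $S,T\subset\R^n$ are compact, then
\[
\int_{(S+T)/2}g\ \ge\ \Big(\int_Sg\Big)^{1/2}\Big(\int_Tg\Big)^{1/2}.
\]

Let $K\subset X$ be compact, and let $n$ be so large that $\alpha_\ell>kw_\ell$ for all
$\ell>n$. Identifying $P_nX$ with $\R^n$ and integrating out the remaining coefficients,
we find
\[
\nu(\{u:P_nu\in P_nK\})=c_n\int_{P_nK}\prod_{\ell\le n}g_\ell(x_\ell)\,dx,\qquad
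c_n=\prod_{\ell\le n}\frac{\alpha_\ell}{2}\,
\prod_{\ell>n}\Big(1-\frac{kw_\ell}{\alpha_\ell}\Big)^{-1},
\]
with $g_\ell$ as in the proof of lemma \ref{lem:centre}. This is finite because
$\sum_\ell w_\ell/\alpha_\ell<\infty$. The sets on the left decrease to $K$: if
$P_nu=P_nv^n$ with $v^n\in K$ for every $n$, then $u$ equals any accumulation point of
$(v^n)$. Their measures therefore converge to $\nu(K)$.

The integrand is even and log-concave. Applying the Pr\'ekopa--Leindler inequality with
$S=P_nK$ and $T=-P_nK$, and letting $n\to\infty$, we obtain
$\nu(K)\le\nu\big(\tfrac12(K-K)\big)$. If $K\subset z+\eps A$, then
$\frac12(K-K)\subset\eps A$ by convexity and symmetry, so $\nu(K)\le\nu(\eps A)$. The
restriction of $\nu$ to the bounded set $z+\eps A$ is a finite Borel measure on a
separable Banach space, and so it is inner regular. Taking the supremum over $K$ completes
the proof.
\end{proof}

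\end{document}
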